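# The Price of Oracle Epiphany in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning from an oracle that abstains on $K$ hidden regions, where each new query in a region makes that region known with probability $\beta$. Huang et al. [2016] introduced this model and conjectured that its cost is of order $K/\beta$. Let $d$ be the VC dimension and $r=1+e^*/\epsilon$, where $e^*$ is the best error in the class and $\epsilon$ is the target regret. At constant confidence, we learn with $O(rK/\beta)$ queries on top of the leading known bound for a perfect oracle. This removes the disagreement coefficient and all logarithmic factors from the earlier overhead. For small $\beta$, and under a side condition that holds whenever $\epsilon$ is small relative to the noise, we show that the minimax query complexity is
$$\Theta\big(\min\{rK,\ r\sqrt{Kd},\ r^2d\}/\beta\big).$$
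Thus $K/\beta$ is too optimistic when there are few regions and noisy labels, and too pessimistic when there are many regions.

## 1 Introduction

Human annotators often work out the concept they are teaching while they teach it [Kulesza et al., 2014]. Someone labeling forum posts as *medical advice vs. others* may skip the first several posts about diets, settle on a policy, and label such posts from then on. Huang et al. [2016] call this *oracle epiphany*. For an active learner it has two effects. Skipped queries are wasted, and the answered queries form a biased sample.

The bounds of Huang et al. [2016] remain, to our knowledge, the best for this model. In the realizable case with one region, they pay for two runs of CAL [Cohn et al., 1994] and a waiting time. In the agnostic case, epiphany adds to their bound a term of order at least
$$\theta\,\big(r+\ln(1/\epsilon)\big)\,K\ln(K/\delta)/\beta, \tag{1}$$
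where $\theta$ is the disagreement coefficient and $\delta$ is the failure probability. They conjecture that $\Omega(K/\beta)$ is the tight lower bound.

Other work does not settle this question. Yan et al. [2016] study labelers whose abstention rates are fixed over time. Chen et al. [2021] allow corrupted labels along the unlabeled stream, but their query bound multiplies the amount of corruption by $\theta$ and by the logarithm of the class size. For a perfect oracle, Hanneke [2025] removed $\theta$ from the leading term and obtained the optimal $r^2(d+\ln(1/\delta))$. That analysis needs unbiased labels.

We make three contributions.

(*i*) In Section 3 we show that any realizable active learner can tolerate epiphany at a purely additive cost.

(*ii*) In Section 4 we replace (1) by $r(K+\ln(1/\delta))/\beta$ while retaining Hanneke's perfect-oracle bound. We then show that for small $\beta$ the learner need not wait for all $K$ epiphanies.

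(*iii*) In Section 5 we prove matching lower bounds. At constant confidence, and under the conditions of Corollary 9, the result is:

| Number of regions | $K\le d$ | $d\le K\le r^2d$ | $K\ge r^2d$ |
|---|---|---|---|
| Minimax number of queries | $\Theta(rK/\beta)$ | $\Theta(r\sqrt{Kd}/\beta)$ | $\Theta(r^2d/\beta)$ |

## 2 Problem Setting

Let $\mathbb H\subseteq\{-1,1\}^{\mathbb X}$ have VC dimension $1\le d<\infty$, and let $\mu$ be a distribution on $\mathbb X\times\{-1,1\}$. Write $\mathrm{err}(h)=\mu(h(x)\ne y)$. Let $h^*$ minimize this error over $\mathbb H$, and put $e^*=\mathrm{err}(h^*)$. The learner must output, with probability at least $1-\delta$, a classifier whose *regret* $\mathrm{err}(h)-e^*$ is at most $\epsilon$. The classifier need not lie in $\mathbb H$ unless we say so.

The oracle is that of Huang et al. [2016]. There is a hidden partition $\mathbb X=\mathbb K\cup\mathbb U^1\cup\dots\cup\mathbb U^K$, and initially only $\mathbb K$ is known. A query in a known region returns the label. The first time a point of an unknown region is queried, the oracle tosses a coin with head probability $\beta>0$. On heads, the region becomes known permanently and the label is returned. On tails, the answer is $\perp$. A repeated query tosses no coin, and is answered exactly when its region is known. Every query counts, including abstentions and repeats.

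We assume that the marginal $\mu_{\mathbb X}$ has no atoms, so sampled points are distinct almost surely. As in the EPICAL algorithm of Huang et al., unlabeled data are free: the learner can compute the $\mu_{\mathbb X}$-mass of a set that it specifies and sample from that set. We make the usual measurability assumptions.

Let $\mathrm{DIS}(\mathbb V)$ be the set of points on which some two members of $\mathbb V$ disagree, and let
$$\theta=\sup_{a>0}\ a^{-1}\mu_{\mathbb X}\big(\mathrm{DIS}\{h\in\mathbb H:\mu_{\mathbb X}(h\ne h^*)\le a\}\big).$$
The *star number* $s\le\infty$ is the largest size of a set on which some $h_0\in\mathbb H$ can be changed at any one point, and nowhere else in the set, by another member of $\mathbb H$.

An *$a$-cover* is a subset of $\mathbb H$ that approximates every $h\in\mathbb H$ to within disagreement probability $a$. The *cells* of a finite cover are the classes of points on which its members make the same vector of predictions.

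Throughout, $\epsilon,\delta\le1/32$, and $c,C$ denote positive absolute constants. We write
$$\ell=\ln(1/\delta),\qquad \bar K=K+\ell,\qquad \bar d=d+\ell,\qquad r=1+e^*/\epsilon .$$

## 3 The Realizable Case

Suppose $y=h^*(x)$. Let $\mathcal A$ be any learner that draws at most $n$ unlabeled points, requests at most $M\ge1$ of their labels from a perfect oracle, and has error at most $\epsilon$ with probability at least $1-\delta/4$. When the oracle abstains, we query another point that almost certainly has the same label. Finding such points through the cells of a cover is a device of Hanneke and Yang [2015], who build on the repeated queries of Kääriäinen [2006].

**Algorithm 1** (RETRY)

1. For $i\ge1$, let $\mathbb G_i$ be a finite $\delta2^{-i}/(8n)$-cover.
2. Run $\mathcal A$. When it requests the label of $x$, do the following for $i=1,2,\dots$ until the oracle answers: draw $x^{(i)}$ from $\mu_{\mathbb X}$ conditioned on the $\mathbb G_i$-cell of $x$, and query it. Pass the answer to $\mathcal A$.
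3. Return the output of $\mathcal A$.

**Theorem 1.** *With probability at least $1-\delta$, RETRY returns a classifier of error at most $\epsilon$ after at most*
$$M+\frac2\beta\Big(\min\{K,M\}-1+\ln\frac4\delta\Big)$$
*queries.*

**Remark** For CAL and $K=1$, the bound is $M_{CAL}+\frac2\beta\ln\frac4\delta$. Theorem 1 of Huang et al. [2016] gives $M_{CAL}+\bar M+\frac3\beta\ln\frac4\delta$, where $\bar M$ is the cost of CAL on the problem restricted to $\mathbb K$. That extra term is therefore avoidable. One may also replace CAL by any better learner.

The proof uses the following lemma, proved in Appendix A.

**Lemma 2.** *For $k\ge1$, with probability at least $1-\delta/4$, an infinite sequence of the oracle's coins has at most $\frac2\beta(k-1+\ln\frac4\delta)$ tails before its $k$-th head.*

*Proof of Theorem 1.* Draw all substitutes for all $n$ points in advance. Both $x$ and $x^{(i)}$ have law $\mu_{\mathbb X}$, and the member of $\mathbb G_i$ nearest to $h^*$ labels them alike. Hence
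$$\Pr\{h^*(x)\ne h^*(x^{(i)})\}\le\delta2^{-i}/(4n).$$
With probability at least $1-\delta/4$, all substitutes have the right label, and $\mathcal A$ runs as it would with a perfect oracle.

At most $M$ queries are answered. Each head uses up one region and produces one answer, so no coin is tossed after head number $\min\{K,M\}$. Every other query is a tail. Lemma 2 and a union bound finish the proof. $\square$

## 4 The Agnostic Case

With noise, the known and unknown parts of a cell can have different label distributions, so retrying is biased. We separate the algorithm into an outer loop, which requests estimates of error differences, and two estimators that control this bias.

The outer loop is a form of the AVID algorithm of Hanneke [2025]. The ideas of setting aside a region of mass $O(e^*+\epsilon)$, and of stopping early with a hybrid classifier, are his. Our contribution is the estimators.

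Fix a smallest $\epsilon/2$-cover $\mathbb G$. From now on, cells are those of $\mathbb G$. Put
$$\tilde d=\ln\frac{|\mathbb G|}{\epsilon\delta}=O\Big(d\ln\frac1\epsilon+\ell\Big),\qquad \mathrm{err}_S(h)=\mu(x\in S,\ h(x)\ne y).$$

A *call* $(S,\eta,\delta')$, where $S$ is a union of cells, returns a number $\hat e(h)$ for each $h$ in the current version space $\mathbb V\subseteq\mathbb G$. It is *valid* if
$$\big|\hat e(f)-\hat e(g)-\mathrm{err}_S(f)+\mathrm{err}_S(g)\big|\le\eta\qquad\text{for all }f,g\in\mathbb V.$$
If $\mu_{\mathbb X}(S)\le\eta$, returning zeros is valid and free, and we ignore such calls. Otherwise let $P=\mu(\cdot\mid x\in S)$, $\gamma=\eta/\mu_{\mathbb X}(S)$ and $\ell'=\ln(1/\delta')$. There are two kinds of calls:

- A *plain* call has $\rho=1$ and $D=d+\ell'$.
- A *local* call has $\rho=\max\{\gamma,\max_{f,g\in\mathbb V}P(f\ne g)\}$ and $D=\ln|\mathbb V|+\ell'$.

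The *size* of a call is $n=\lceil C_0\rho D/\gamma^2\rceil$, for a large absolute constant $C_0$. This many labels would suffice with a perfect oracle.

**Algorithm 2**

Set $\mathbb V=\mathbb G$, $\Delta=\emptyset$ and $J=\lceil\log_2(2/\epsilon)\rceil$. For $j=0,\dots,J-1$, with $\epsilon_j=2^{-j}$ and $\delta_j=\delta2^{j-J}/8$:

1. While some $f,g\in\mathbb V$ give a set $R=\{f\ne g\}\setminus\Delta$ with $\mu_{\mathbb X}(R)>8\epsilon_j$, perform a *test*:
   - If this is the $i$-th test overall, obtain $\hat e$ from the plain call $(R,\mu_{\mathbb X}(R)/8,\delta/(8i^2))$.
   - Name $f,g$ so that $\hat e(f)\ge\hat e(g)$, and let $h$ minimize $\hat e$ over $\mathbb V$.
   - If $\hat e(f)-\hat e(h)\ge\mu_{\mathbb X}(R)/4$, return the classifier equal to $h$ on $R$ and to $f$ elsewhere. Otherwise add $R$ to $\Delta$.
2. Make the local call $(\mathrm{DIS}(\mathbb V)\setminus\Delta,\epsilon_j/8,\delta_j)$ and the plain call $(\Delta,\epsilon_j/8,\delta_j)$. Let $\hat e$ be the sum of their outputs.
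3. Keep only those $h\in\mathbb V$ with $\hat e(h)\le\min_{\mathbb V}\hat e+\epsilon_j/4$.

After the last round, return any $h\in\mathbb V$.

In the first estimator, each abstention triggers $m$ further queries in the same cell. These queries serve only to induce epiphanies, and their labels are discarded.

**Algorithm 3** (PERSIST)

Set $m=\lceil16\rho/\gamma\rceil$. For $i=1,\dots,n$:

1. Draw $x_i$ from $\mu_{\mathbb X}(\cdot\mid S)$ and query it. If it is answered, go to the next $i$.
2. Set a counter to 1. While it is positive, subtract 1, query $m$ fresh points from the cell of $x_i$, and add the number of abstentions among them.
3. Query $x_i$ again. If the answer is still $\perp$, call $x_i$ *lost*.

Return $\hat e(h)=\frac{\mu_{\mathbb X}(S)}n\sum_{i\text{ not lost}}\mathbb 1(h(x_i)\ne y_i)$.

The second estimator is meant for large $K$. The queries that cause epiphanies are a random $\beta$-fraction of those that land in unknown regions. If we could recognize them, we could reweight them to stand for the abstentions, as in survey methods for nonresponse [Hansen and Hurwitz, 1946] and size-biased sampling [Raj, 1956]. But they look like any other answered query. We therefore keep some abstained points as *sentinels*. When a sentinel receives an answer, we detect an epiphany and obtain a labeled point from its region.

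**Algorithm 4** (WITNESS)

Set $N=\lceil32(K+\ln(8/\delta'))/\gamma\rceil$. For a local call set $T=n/\beta$. For a plain call set
$$T=n+\beta^{-1}\min\big\{n,\ C_0\sqrt{(K+\ell')D}/\gamma\big\}.$$

1. Draw $N$ points from $\mu_{\mathbb X}(\cdot\mid S)$. Query them all, and then query them all again. Those still unanswered are the sentinels.
2. Query a $\mathrm{Poisson}(T)$ number of fresh points from $\mu_{\mathbb X}(\cdot\mid S)$, in batches of $N$; the last batch may be shorter. Let $Z$ consist of the answered points and their labels.
3. After each batch, query all remaining sentinels. If any are answered, add the earliest drawn of these, with its label, to a set $W$, and retire all answered sentinels.

Return
$$\hat e(h)=\frac{\mu_{\mathbb X}(S)}T\Big[\sum_{(x,y)\in Z}\mathbb 1(h(x)\ne y)+\frac{1-\beta}\beta\sum_{(x,y)\in W}\mathbb 1(h(x)\ne y)\Big].$$

We state the guarantees in terms of
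$$Q=r^2\bar d+\tilde d\,\min\Big\{\frac1\epsilon,\ s\ln\frac1\epsilon,\ \theta\Big(r+\ln\frac1\epsilon\Big)\Big\}.$$
This is a perfect-oracle bound of the form obtained by Hanneke [2025], and we claim no novelty for it.

**Theorem 3** (Query Complexity Bound). *Run Algorithm 2 with PERSIST for every call. This needs no knowledge of $K$, $\beta$ or $e^*$. With probability at least $1-\delta$, the output has regret at most $\epsilon$ and the number of queries is*
$$O\big(Q+r\bar K/\beta\big).$$
*If step 1 of Algorithm 2 is omitted, the output lies in $\mathbb H$, and the same statement holds with $Q$ replaced by $\theta\tilde d\,(r^2+\ln(1/\epsilon))$.*

**Theorem 4** (Many Regions). *Suppose $K$ and $\beta$ are known. In each case below, with probability at least $1-\delta$, Algorithm 2 has regret at most $\epsilon$ and obeys the stated query bound.*

*(a) If $\beta\le c/(r^2\bar K)$, use WITNESS for the calls on $\Delta$ and PERSIST for the others. The number of queries is*
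$$O\Big(Q+\big(\bar K+r\sqrt{\bar K\bar d}\,\big)/\beta\Big).$$

*(b) If $\beta\le c\epsilon^2/\bar K$, use WITNESS for every call. The number of queries is $O(Q/\beta)$, which does not depend on $K$.*

**Remark** Theorem 3 improves the overhead (1) by at least a factor of order $\theta$, and it makes $K$ and $\ln(1/\delta)$ additive. This holds even when the output must lie in $\mathbb H$. Unlike Oracular-EPICAL, the agnostic algorithm of Huang et al., our algorithms use free unlabeled data and are not designed to be computationally efficient.

The analysis rests on three lemmas, proved in Appendices B and C. Probabilities concerning a call are conditional on everything before it, including the oracle's state.

**Lemma 5.** *As long as all completed calls are valid, Algorithm 2 has the following properties.*

1. *Any output has regret at most $\epsilon$.*
2. *There are at most $2r+1$ tests, and each has $\gamma=1/8$.*
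3. *Local calls have $\rho/\gamma\le64$, and the call on $\Delta$ in round $j$ has $1/\gamma\le256\,r2^{j-J}$.*
4. *The sizes of the calls sum to $O(Q)$.*

*If step 1 is omitted, property 1 still holds, all calls have $\rho/\gamma=O(r)$, and the sizes sum to $O(\theta\tilde d(r^2+\ln(1/\epsilon)))$.*

**Lemma 6.** *PERSIST is valid with probability at least $1-\delta'$. It makes at most $n+(m+1)B'$ queries, where $B'$ is the number of tails tossed during the call.*

**Lemma 7.** *If $\beta N\le\gamma/100$, then with probability at least $1-\delta'$, WITNESS is valid and makes at most $7T$ queries.*

*Proof of Theorem 3.* The parameters $\delta'$ of all calls sum to at most $\delta/2$, so all calls are valid with probability at least $1-\delta/2$. No coin is tossed after the $K$-th head. By Lemma 2, the number $B$ of tails in the entire run is $O(\bar K/\beta)$ with probability at least $1-\delta/4$.

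By Lemma 5, the output has regret at most $\epsilon$ and every call has $m=O(r)$. By Lemma 6, the number of queries is at most the sum of the sizes plus $O(rB)$. $\square$

*Proof of Theorem 4.* Calls in step 2 of round $j$ have $\ell'=O(\ell+J-j)$.

(a) While earlier calls are valid, Lemma 5 shows that the call on $\Delta$ has
$$N/\gamma=O\big((\bar K+J-j)\,r^24^{j-J}\big)=O(r^2\bar K).$$
So Lemma 7 applies if $c$ is small enough, and the union bound from the preceding proof goes through. The PERSIST calls have $m=O(1)$ and cost $O(Q+\bar K/\beta)$ in total. The WITNESS calls cost $O(Q)$ plus
$$O\Big(\frac r\beta\sum_{j<J}2^{j-J}\sqrt{(\bar K+J-j)(\bar d+J-j)}\Big)=O\Big(\frac r\beta\sqrt{\bar K\bar d}\Big).$$

(b) Calls in step 2 have $1/\gamma\le8/\epsilon_j\le32\cdot2^{j-J}/\epsilon$. Tests have $\gamma=1/8$ and $\ell'=O(\ell+\ln(1/\epsilon))$. Thus every call has $N/\gamma=O(\bar K/\epsilon^2)$, and Lemma 7 applies. Since $T\le2n/\beta$, Lemma 5 gives the result. $\square$

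## 5 Lower Bounds

Assume $d\ge2$, and that $\mathbb X$ contains $d$ disjoint copies of $[0,1)$, called *blocks*, such that every assignment of a constant label to each block is realized in $\mathbb H$. This is the atomless version of shattering. Halfspaces satisfy it, and so does any class of VC dimension $d$ once an irrelevant continuous feature is appended.

Fix $\nu\in[0,1/2]$. In this section and Appendix D, let $r=1+\nu/\epsilon$. Let $\Lambda$ be the least query budget with which some learner attains regret at most $\epsilon$ with probability at least $1-\delta$, on every instance with $e^*\le\nu$ and at most $K$ regions. The learner may know $\mu_{\mathbb X},K,\beta,\nu$ and may query arbitrary points. Define
$$\Phi=\min\big\{r\bar K,\ r\sqrt{\bar K\bar d},\ r^2\bar d\big\}.$$

**Theorem 8** (Lower Bound). *For all $K\ge1$ and $\beta\le1/2$, we have $\Lambda\ge c\,\Phi/\beta$.*

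The proof, in Appendix D, adapts the biased-coin constructions of Kääriäinen [2006] and Beygelzimer et al. [2009]. All information about the best classifier is placed in the unknown regions, and these are finely interleaved with pure noise.

**Corollary 9.** *Suppose $K\le r^2\bar d$ or $\nu^2\ge\epsilon\ln(1/\epsilon)$. Then for all $\beta\le c\epsilon^2/(K+d+\ell)$,*
$$\Lambda=\Theta(\Phi/\beta),$$
*with absolute constants.*

*Proof.* The lower bound is Theorem 8. For the upper bound, note that $r\le1/\epsilon$ and
$$Q=O\big(r^2\bar d+\bar d\,\epsilon^{-1}\ln(1/\epsilon)\big)=O(\bar d/\epsilon^2)=O(1/\beta).$$
Both parts of Theorem 4 apply.

If $K\le r^2\bar d$, then $\bar K\le2r^2\bar d$. Hence $\bar K=O(r\sqrt{\bar K\bar d})$ and $\Phi=\Theta(r\min\{\bar K,\sqrt{\bar K\bar d}\})$. Use the better of Theorems 3 and 4(a).

Otherwise $\Phi=r^2\bar d$, and the assumption on $\nu$ gives $Q=O(r^2\bar d)$. Use Theorem 4(b). In each case, stop the learner if it reaches its query bound. $\square$

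These results answer the conjecture of Huang et al. [2016]. At constant confidence, $K/\beta$ is the right overhead for realizable problems with $K\le d$. With noise and $K\le d$, the right overhead is $rK/\beta$, for every $\beta\le1/2$. For a fixed class and accuracy, Theorem 4(b) rules out any $\Omega(K/\beta)$ bound valid for all $K$ and $\beta$.

Some restriction on $\beta$ in Theorem 4(b) is necessary.

**Proposition 10.** *If $\nu=1/2$ and $\beta\le1/2$, then $\Lambda\ge\sqrt{K/\beta}$.*

In particular, with $\mathbb H,\epsilon,\delta$ fixed, a bound of $O(1/\beta)$ requires $\beta=O(1/K)$. This is the dependence on $K$ in Theorem 4(b).

## 6 Discussions

With few regions, the learner must wait for epiphanies, and noise lengthens the wait by a factor $r$. With many regions, the epiphanies that have occurred form a random sample of those that have not, and the learner can extrapolate from them.

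Three questions remain open. First, we do not know the exact rate when $K\gg d$ and $\beta$ is too large for Theorem 4. Second, when $K>r^2\bar d$ and the noise is very low, our bounds leave the coefficient of $1/\beta$ between the orders $r^2\bar d$ and $\min\{\bar K,Q\}$. Third, it would be useful to obtain these rates using only an empirical risk minimization routine and a modest amount of unlabeled data.

## A Standard Facts and Additional Proofs for Section 3

We use four standard facts. In them, $t\ge1$.

**(F1)** A sum of $n$ adapted indicators, each with conditional mean at most $p$, is at most $2np+t$ with probability at least $1-e^{-t}$. The same holds for a Poisson variable of mean at most $np$. This is Markov's inequality applied to the exponential of the variable.

**(F2)** For $a\le1/2$, $\mathbb H$ has an $a$-cover of log-size $O(d\ln(1/a))$ under any distribution [Haussler, 1995]. By chaining [van der Vaart and Wellner, 1996], for fixed labeled points, fixed weights $a_k$ and independent uniform signs $\sigma_k$,
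$$\mathbf E\sup_{h\in\mathbb H}\Big|\sum_k\sigma_ka_k\mathbb 1(h(x_k)\ne y_k)\Big|\le C\Big(d\sum_ka_k^2\Big)^{1/2}.$$
Also, with probability at least $1-e^{-t}$, all empirical errors on $n$ IID examples are within $C\sqrt{(d+t)/n}$ of their means.

**(F3)** Let $X_k$ be independent centered vectors in a finite-dimensional normed space. Suppose $\sum_k\mathbf E\|X_k\|^q\le q!\,2^qv$ for all integers $q\ge2$. Then, with probability at least $1-e^{-t}$,
$$\Big\|\sum_kX_k\Big\|\le\mathbf E\Big\|\sum_kX_k\Big\|+C(\sqrt{vt}+t)$$
[Yurinskii, 1976; Pinelis and Sakhanenko, 1986]. For scalars, the expectation is at most $\sqrt{8v}$.

**(F4)** For every distribution $P'$ on $\mathbb X$, $h\in\mathbb H$ and $a>0$, we have $P'(\mathrm{DIS}\{g\in\mathbb H:P'(g\ne h)\le a\})\le sa$ [Hanneke and Yang, 2015].

*Proof of Lemma 2.* Let $a$ be the stated bound, and let $Y$ count the heads in the first $\lceil a\rceil$ tosses. Then
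$$\Pr\{Y\le k-1\}\le2^{k-1}\mathbf E2^{-Y}\le e^{k-1-a\beta/2}=\delta/4 .$$
If $Y\ge k$, at most $\lceil a\rceil-k\le a$ tails precede the $k$-th head. $\square$

## B General Analysis of Algorithm 2

*Proof of Lemma 5.* Let $g^*$ minimize the error over $\mathbb G$, so $\mathrm{err}(g^*)\le e^*+\epsilon/2$. Note that $\epsilon/4<2^{-J}\le\epsilon/2$.

**The version space.** We claim that after $j$ rounds, $g^*\in\mathbb V$ and every $h\in\mathbb V$ has $\mathrm{err}(h)\le\mathrm{err}(g^*)+\epsilon_j$. This is trivial for $j=0$.

Members of $\mathbb V$ agree outside the two disjoint sets used in step 2. So $\hat e$ estimates their error differences to within $\epsilon_j/4$. Step 3 therefore keeps $g^*$, and every survivor has error at most $\mathrm{err}(g^*)+\epsilon_j/2$. This proves the claim, and property 1 for an output after the last round.

**Tests.** If a test returns a classifier, validity gives $\mathrm{err}_R(f)-\mathrm{err}_R(h)\ge\mu_{\mathbb X}(R)/8>\epsilon_j$. The returned classifier has error at most $\mathrm{err}(f)-\epsilon_j\le\mathrm{err}(g^*)$. This completes property 1.

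Otherwise, both $\mathrm{err}_R(f)$ and $\mathrm{err}_R(g)$ are less than $\mathrm{err}_R(g^*)+\frac38\mu_{\mathbb X}(R)$. Their sum is $\mu_{\mathbb X}(R)$, so $\mathrm{err}_R(g^*)>\mu_{\mathbb X}(R)/8$. The sets added to $\Delta$ are disjoint, and hence
$$\mu_{\mathbb X}(\Delta)\le8\,\mathrm{err}(g^*)\le8r\epsilon .$$
Each added set has mass greater than $8\epsilon_j>4\epsilon$, which gives property 2. The same display gives the bound on $1/\gamma$ in property 3.

After step 1, any two members of $\mathbb V$ disagree on mass at most $8\epsilon_j$ outside $\Delta$. Thus local calls have $\rho/\gamma\le64$.

**Sizes.** The tests contribute $\sum_{i\le2r+1}O(\bar d+\ln i)=O(r^2\bar d)$. The calls on $\Delta$ contribute
$$\sum_{j<J}O\big(r^24^{j-J}(\bar d+J-j)\big)=O(r^2\bar d).$$
The local call on $S_j=\mathrm{DIS}(\mathbb V)\setminus\Delta$ has size $O(\tilde d\,\mu_{\mathbb X}(S_j)/\epsilon_j)$, and
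$$\mu_{\mathbb X}(S_j)\le\min\{1,\ 8s\epsilon_j,\ 2\theta(e^*+\epsilon_j)\}.$$
The second bound is (F4) applied to $\mu_{\mathbb X}(\cdot\mid\mathbb X\setminus\Delta)$. The third holds because every $h\in\mathbb V$ has $\mu_{\mathbb X}(h\ne h^*)\le\mathrm{err}(h)+e^*\le2(e^*+\epsilon_j)$. Summing over $j$ gives property 4.

**Omitting step 1.** Now $\Delta=\emptyset$, and the version space argument is unchanged. Members of $\mathbb V$ disagree pairwise on mass at most $4(e^*+\epsilon_j)$. So $\rho/\gamma\le32(1+e^*/\epsilon_j)=O(r)$, and $1/\gamma\le16\theta(1+e^*/\epsilon_j)$. The size in round $j$ is $O(\theta\tilde d(1+e^*/\epsilon_j)^2)$, and these sum to the stated bound. $\square$

## C Analysis of the Estimators

Let $\mathcal F$ consist of the functions $\phi(x,y)=\mathbb 1(f(x)\ne y)-\mathbb 1(g(x)\ne y)$ for $f,g\in\mathbb V$. Write $P\phi$ for the mean of $\phi$. Then $|\phi|\le1$ and $P|\phi|\le\rho$. After division by $\mu_{\mathbb X}(S)$, validity means estimating every $P\phi$ to within $\gamma$.

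If $C_0$ is large, then for each fixed $n'\ge n/2$ and IID $z_i\sim P$,
$$\max_{\phi\in\mathcal F}\Big|\frac1{n'}\sum_{i\le n'}\phi(z_i)-P\phi\Big|\le\frac\gamma8\quad\text{with probability at least }1-\frac{\delta'}8. \tag{2}$$
For plain calls this is (F2). For local calls it follows from Bernstein's inequality, a union bound over pairs, and $\rho\ge\gamma$.

### C.1 Proof of Lemma 6

Each tail causes exactly $m$ fresh queries and at most one repeat. This gives the query count. There are almost surely finitely many tails, so the procedure terminates.

We next show that, conditionally on the past and on the cell $E$ of $x_i$,
$$\Pr\{x_i\text{ is lost}\}\le2/m. \tag{3}$$
Let $U_0$ be the union of the regions unknown before $x_i$ is queried. The first query abstains with probability $(1-\beta)\mu_{\mathbb X}(U_0\mid E)$. Given that it abstains, the oracle's state is unchanged, $x_i$ has law $\mu_{\mathbb X}(\cdot\mid E\cap U_0)$, and step 2 runs independently of $x_i$.

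Let $U_*\subseteq U_0$ be the unknown set at the end of step 2, and put $a_*=(1-\beta)\mu_{\mathbb X}(U_*\mid E)$. The probability in (3) then equals $\mathbf Ea_*$, where the expectation is over step 2 started from $U_0$.

Let $a_t$ be the conditional probability that the $t$-th query of step 2 abstains. Unknown sets only shrink, so $a_t\ge a_*$. Couple the run with an infinite IID sequence of uniform variables $\xi_t$, so that query $t$ abstains exactly when $\xi_t\le a_t$.

Fix $a\in(1/m,1)$, and drive a second counter by the indicators $\mathbb 1(\xi_t\le a)$. On the event $a_*>a$, it never exceeds the true counter, so it also reaches zero. The second counter explores a Galton–Watson tree with $\mathrm{Binomial}(m,a)$ offspring. The extinction probability of this tree is at most any $z\in[0,1]$ satisfying $(1-a+az)^m\le z$. The value $z=e^{1-ma}$ qualifies, because $maz\le1$ and so
$$(1-a+az)^m\le e^{-ma+maz}\le e^{1-ma}.$$
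Therefore
$$\mathbf Ea_*\le\frac1m+\int_{1/m}^\infty e^{1-ma}\,da=\frac2m,$$
which proves (3).

For a local call, each set $\{f\ne g\}$ is a union of cells. By (3), $x_i$ lies in it and is lost with conditional probability at most $2\rho/m\le\gamma/8$. By (F1) and a union bound, with probability at least $1-\delta'/2$ each such set contains at most
$$n\gamma/4+\ln(2|\mathbb V|^2/\delta')\le n\gamma/2$$
lost points. For a plain call, $2/m\le\gamma/8$, and (F1) bounds the total number of lost points by $n\gamma/4+\ln(2/\delta')\le n\gamma/2$ with the same probability.

The full sample $(x_i,y_i)_{i\le n}$, including the labels never seen, is IID from $P$. Together with (2), this bounds the estimation error by $\gamma/8+\gamma/2$. $\square$

### C.2 Proof of Lemma 7

Put $\tau=\beta T$. For both kinds of call, $T\ge n$ and $\tau\gamma\ge C_0\ell'$. Give every fresh query its own independent coin, which is ignored in known regions. We exclude six events below, each of probability at most $\delta'/8$.

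Condition on the regions and coins of the $N$ points in step 1. Let $k$ range over the regions of positive $P$-mass that are still unknown after that step. Write $p_k=P(x\in\mathbb U^k)$ and $P_k=P(\cdot\mid x\in\mathbb U^k)$.

Let $w_k$ be the earliest sentinel of region $k$, with its label. If the region has no sentinel, let $w_k$ be an imaginary independent draw from $P_k$. The $w_k$ are independent, have laws $P_k$, and are independent of the points and coins of step 2.

Let $z_1,\dots,z_{T'}$ be the points of step 2 with their labels, whether revealed or not. Let $A_k$ count the abstentions among them in region $k$, and let $I_k$ indicate that region $k$ has its epiphany in step 2. Define
$$X_k(\phi)=\beta\sum_{z_t\text{ unanswered, in region }k}\phi(z_t)-(1-\beta)I_k\,\phi(w_k).$$
The sentinels answered after a batch are exactly those whose regions became known in that batch. Hence $W\subseteq\{w_k:I_k=1\}$. The estimate of $P\phi$ is therefore exactly
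$$\frac1T\sum_{t\le T'}\phi(z_t)\ -\ \frac1\tau\sum_kX_k(\phi)\ -\ \frac{1-\beta}\tau\sum_{k:\ I_k=1,\ w_k\notin W}\phi(w_k). \tag{4}$$

**The first term.** Since $T\ge C_0\rho^2\ell'/\gamma^2$, Poisson concentration gives $|T'/T-1|\le\gamma/(16\rho)\le1/16$, except with probability $\delta'/8$. Apply (2) conditionally on $T'$, and use $|P\phi|\le\rho$. The first term is within $\gamma/4$ of $P\phi$, uniformly over $\mathcal F$.

**The second term.** By Poisson splitting, the regions receive independent numbers $T_k\sim\mathrm{Poisson}(Tp_k)$ of points. So the vectors $X_k\in\mathbb R^{\mathcal F}$ are independent. Within a region, the values of the points are independent of $(A_k,I_k)$. Moreover,
$$\Pr\{A_k\ge j\}=(1-\beta)^j\Pr\{T_k\ge j\},\qquad \mathbf EI_k=\sum_{j\ge1}\beta(1-\beta)^{j-1}\Pr\{T_k\ge j\}.$$
Thus $\beta\,\mathbf EA_k=(1-\beta)\mathbf EI_k$, and $X_k$ is centered. Also $\mathbf EI_k\le\min\{1,\tau p_k\}$.

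Since $\Pr\{\beta A_k>t\}\le e^{-t}$, we have $\mathbf E(\beta A_k)^q\le q!$. Using $t^{q-1}e^{-t}\le(q-1)!$, we also have
$$\mathbf E(\beta A_k)^q\le q\beta\sum_{j\ge1}(\beta j)^{q-1}e^{-\beta j}\Pr\{T_k\ge j\}\le q!\,\tau p_k .$$

For a plain call, use the maximum norm on $\mathbb R^{\mathcal F}$. As $\|X_k\|\le\beta A_k+I_k$, the hypothesis of (F3) holds with $v=\min\{K,\tau\}$.

To bound the expected norm, symmetrize with one random sign per region, and treat the two parts of $X_k$ separately. The first part is $\beta A_k$ times an average of $\phi$ over the region's unanswered points. By Jensen's inequality, replacing that average by the value at one uniformly chosen such point can only increase the expected norm. Applying (F2) conditionally on the points and weights gives
$$\mathbf E\Big\|\sum_kX_k\Big\|\le C\sqrt d\ \mathbf E\Big(\sum_k\big((\beta A_k)^2+I_k\big)\Big)^{1/2}=O(\sqrt{dv}).$$
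By (F3), $\|\sum_kX_k\|\le C(\sqrt{vD}+\ell')$, except with probability $\delta'/8$. By the choice of $T$, either $\tau\ge C_0D/\gamma^2$ or $\tau\ge C_0\sqrt{KD}/\gamma$. In both cases the bound is at most $\tau\gamma/4$ for large $C_0$.

For a local call, fix $\phi$. Since $|\phi|\le1$, the same moment bounds give
$$\sum_k\mathbf E|X_k(\phi)|^q\le q!\,2^q\sum_k\tau p_kP_k|\phi|\le q!\,2^q\tau\rho.$$
The scalar case of (F3) and a union bound give $\|\sum_kX_k\|\le C(\sqrt{\tau\rho D}+D)$, except with probability $\delta'/8$. This is at most $\tau\gamma/4$, because $\tau=n$ and $\rho\ge\gamma$.

**The third term.** Its number of summands is at most $Y_1+Y_2$. Here $Y_1$ counts the epiphanies in regions without sentinels, and $Y_2$ counts the epiphanies that are not the first in their batch.

A union bound over sets of regions shows that the regions without sentinels have total $P$-mass at most $\gamma/32$, except with probability $2^Ke^{-N\gamma/32}\le\delta'/8$ over step 1. Then $Y_1$ is at most a Poisson variable of mean at most $\tau\gamma/32$. By (F1), $Y_1\le\tau\gamma/16+\ln(8/\delta')$, except with probability $\delta'/8$.

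Now condition on $T'\le2T$. If $Y$ is the number of heads in one batch, then
$$\mathbf Ee^{(Y-1)_+}\le1+\sum_{j\ge2}e^{j-1}\frac{(N\beta)^j}{j!}\le1+e(N\beta)^2.$$
There are at most $2T/N+1$ batches, and their coins are independent. By Markov's inequality,
$$Y_2\le2e\tau N\beta+1+\ln(8/\delta'),$$
except with probability $\delta'/8$. Since $N\beta\le\gamma/100$ and $\tau\gamma\ge C_0\ell'$, we obtain $Y_1+Y_2\le\tau\gamma/4$.

The total error in (4) is therefore at most $3\gamma/4$. The number of queries is at most $3N+2T'\le7T$, because $N\le1/\beta\le T$. $\square$

## D Proofs for Section 5

We first pass to a game in which the position of a point within its block carries no information.

A *template* gives each block $i$ a mass $\omega_i$, spread uniformly, and a distribution over finitely many *types*. A type specifies one of $\mathbb K,\mathbb U^1,\dots,\mathbb U^K$ and a label distribution. Points outside the blocks of positive mass are known and have label $+1$.

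In the *ideal game*, every newly queried point receives an independent type from its block's distribution. Let $\bar h_i$ be the average of $h$ on block $i$, and let $\bar y_i$ be the template's mean label there. Define
$$\overline{\mathrm{err}}(h)=\sum_i\omega_i(1-\bar h_i\bar y_i)/2.$$

A template also defines a random instance of the original problem: cut every block into $\kappa$ equal intervals and give each interval an independent type. Call the template *admissible* if this instance has $e^*\le\nu$ with probability tending to one as $\kappa\to\infty$.

Fix a learner that meets the requirement in the definition of $\Lambda$ with a budget of $T$ queries.

**Lemma 11.** *In the ideal game of an admissible template, for each fixed $h\in\mathbb H$, the output $\hat h$ satisfies $\overline{\mathrm{err}}(\hat h)\le\overline{\mathrm{err}}(h)+2\epsilon$ with probability at least $1-\delta$.*

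*Proof.* Couple the ideal game with the run on the random instance, so that they agree until two distinct queried points share an interval. The ideal game does not depend on $\kappa$ and has finitely many queries. So the probability that the runs differ tends to zero.

Given the run on the random instance and the types of the queried intervals, the other intervals still have independent types with their original laws. The queried intervals have total mass at most $T/\kappa$. Thus $\mathrm{err}(\hat h)-\overline{\mathrm{err}}(\hat h)$ has conditional mean $O(T/\kappa)$ and conditional variance at most $1/\kappa$. It tends to zero in probability, and the same holds for $h$. Apply the learner's guarantee and let $\kappa\to\infty$. $\square$

*Proof of Theorem 8.* Give $n\le d-1$ blocks mass $\omega/n$ each. Put the remaining mass on block $d$, which is known and has label $+1$.

In block $i\le n$, a point is known and has a uniformly random label with probability $1-\alpha$. Otherwise it belongs to one of $m$ equally likely unknown regions specific to that block, and the $j$-th of these has a fixed label $\sigma_{ij}$. We will choose $nm\le K$. Write $\bar\sigma_i=\frac1m\sum_j\sigma_{ij}$. In the ideal game, every query causes an epiphany with conditional probability at most $\alpha\beta$.

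Let $b\in\{-1,1\}^n$ be uniform. Let $h_b\in\mathbb H$ equal $b_i$ on block $i\le n$ and $+1$ on block $d$. Put $u_i=(1-b_i\overline{\hat h}_i)/2\in[0,1]$ and $\bar u=\frac1n\sum_iu_i$. Then
$$\overline{\mathrm{err}}(\hat h)-\overline{\mathrm{err}}(h_b)\ge\frac{\omega\alpha}n\sum_iu_i\,b_i\bar\sigma_i. \tag{5}$$

**First construction.** Take
$$n=\min\{K,d-1\},\quad m=1,\quad\sigma_{i1}=b_i,\quad\omega=\nu+16\epsilon,\quad\alpha=16\epsilon/\omega.$$
Here $\overline{\mathrm{err}}(h_b)=\nu/2$, and the instance is realizable if $\nu=0$. So the template is admissible. By (5) and Lemma 11, $\bar u\le1/8$ with probability at least $1-\delta$. In particular, $\mathbf E\bar u\le1/4$.

Given the run, including its types and coins, the signs of the regions without an epiphany are uniform. Hence $\mathbf E\bar u\ge\frac12(1-T\alpha\beta/n)$, which gives $T\alpha\beta\ge n/2$.

Also, no epiphany occurs with probability at least $(1-\alpha\beta)^T\ge e^{-2T\alpha\beta}$. Conditionally on that event, $\bar u\ge1/2$ with probability at least $1/2$. So $2T\alpha\beta\ge\ln(1/(2\delta))$.

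Since $1/\alpha\ge r/16$, these two bounds give
$$T\ge c\,r\min\{\bar K,\bar d\}/\beta .$$
This proves the theorem if $K<6400\bar d$ or $\nu<64\epsilon$, since in those cases $\Phi=O(r\min\{\bar K,\bar d\})$.

**Second construction.** Now suppose $K\ge6400\bar d$ and $\nu\ge64\epsilon$. Take $n=d-1$, $m=\lfloor K/n\rfloor$, $\omega=\nu$, and
$$\lambda=\max\Big\{40\sqrt{\bar d/K},\ \frac{32\epsilon}\nu\Big\}\le\frac12,\qquad\alpha=\frac{32\epsilon}{\nu\lambda}\le1 .$$
Given $b$, draw the signs $\sigma_{ij}$ independently with means $b_i\lambda$. Every resulting template is admissible, since $h_b$ errs on mass at most $\nu$.

By McDiarmid's inequality and $nm\ge K/2$, with probability at least $1-\delta$,
$$\frac1n\sum_i|\bar\sigma_i-b_i\lambda|\le\frac1{\sqrt m}+\sqrt{\frac{2\ell}{nm}}\le\sqrt{\frac{6\bar d}K}\le\frac\lambda{16}.$$
On this event, the right side of (5) is at least $32\epsilon(\bar u-1/16)$.

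Let $\mathbf P$ be the joint law of $b$ and the run, including its types and coins. Lemma 11 gives
$$\mathbf P\{\bar u\le1/8\}\ge1-2\delta.$$
Let $\mathbf P_0$ be the corresponding law when the $\sigma_{ij}$ are uniform and independent of $b$. Under $\mathbf P_0$, given the run, the $u_i$ are independent and symmetric about $1/2$. By symmetry and Hoeffding's inequality,
$$\mathbf P_0\{\bar u\le1/8\}\le\min\{1/2,\ e^{-9n/32}\}.$$

The conditional laws of the next answer under $\mathbf P$ and $\mathbf P_0$ differ only at an epiphany, which reveals one new sign. The KL divergence for that sign is at most $\lambda^2$ in either direction. By the chain rule, both $\mathrm{KL}(\mathbf P\|\mathbf P_0)$ and $\mathrm{KL}(\mathbf P_0\|\mathbf P)$ are at most $T\alpha\beta\lambda^2$.

The divergence between Bernoulli laws with means $p$ and $q$ is at least $p\ln(1/q)-\ln2$. Apply this to the event $\{\bar u\le1/8\}$ in one direction and to its complement in the other. Since $\delta\le1/32$, we obtain
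$$T\alpha\beta\lambda^2\ge\max\Big\{\frac n4-\ln2,\ \frac12\ln\frac1{8\delta}\Big\}\ge c\bar d .$$
Therefore
$$T\ge\frac{c\,\bar d\,\nu}{32\,\epsilon\beta\lambda}=\Omega\Big(\frac r\beta\min\big\{\sqrt{\bar K\bar d},\ r\bar d\big\}\Big),$$
which completes the proof. $\square$

*Proof of Proposition 10.* Put all the mass on one block, and let $b$ be a uniform sign. With probability $1/2$, a point is known and has mean label $-b\beta$. Otherwise it lies in one of $K$ equally likely unknown regions and has label $b$. The template is admissible because $\mathbb H$ realizes both constants on the block.

The mean label is $b(1-\beta)/2$. So any output with $b\,\overline{\hat h}_1\le0$ has ideal error at least $1/8>2\epsilon$ above that of the constant $b$.

Give each new point a coin. Consider a memoryless oracle that answers a new point exactly when it lies in $\mathbb K$ or its coin is heads, and gives the same response to repeats. Its response to a new point of the block is $\perp$ with probability $(1-\beta)/2$, and is otherwise a uniform sign, whatever the value of $b$. Against this oracle, $b\,\overline{\hat h}_1\le0$ has probability at least $1/2$.

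The true oracle responds identically unless two distinct queried points share an unknown region and at least one of their coins is heads. This has probability at most
$$\binom T2\cdot\frac1{4K}\cdot2\beta\le\frac{T^2\beta}{4K}.$$
Lemma 11 now gives $1/2-T^2\beta/(4K)\le\delta\le1/4$, so $T\ge\sqrt{K/\beta}$. $\square$
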